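\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\avg}{\bar\rho}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\trn}[1]{\lVert #1\rVert_{\mathrm{tr}}}

\title{Elementary Approximation of Classical-Quantum Channel Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

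\begin{document}
\maketitle

\begin{abstract}
Sutter, Sutter, Mohajerin Esfahani and Renner showed that the capacity of a
classical-quantum channel with $N$ inputs and output dimension $M$ can be enclosed in an
interval of length $\varepsilon$ using
$O((N\vee M)M^3\log(\gamma^{-1})\sqrt{\log N}/\varepsilon)$ operations, provided that the
smallest output eigenvalue $\gamma$ is positive. We give a short proof of this result by
changing the iteration. After $k$ steps of a Frank--Wolfe type method, the upper and lower
bounds differ by at most $4(M-1)\log(\e)/(k+1)$. This estimate needs no assumption on
$\gamma$ and implies theirs, constants included. With at most one linear input constraint
it leads to the complexity $O((N\vee M)M^3/\varepsilon)$. The proof uses only Klein's
inequality and the operator monotonicity of the logarithm. For channels with positive
definite outputs, the same argument lowers their iteration counts in two further settings:
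Lipschitz channels on an interval, and the Holevo capacity given an integration oracle.
\end{abstract}

\section{Introduction}

Suppose that a sender picks one of $N$ symbols and that the receiver obtains an
$M$-dimensional quantum state $\rho_x$ depending on the chosen symbol $x$. The highest rate
of reliable communication over such a classical-quantum (cq) channel is the maximum of the
Holevo information over the admissible input distributions \cite{Hol98,SW97}. This maximum
seldom has a closed form, so one wants a procedure that bounds it from both sides and
closes the gap at a known speed.

Such a procedure was given by Sutter, Sutter, Mohajerin Esfahani and Renner \cite{SSER}.
Assume that $N\ge2$ and that the smallest eigenvalue $\gamma$ of the states $\rho_x$ is
positive. Their main theorem \cite[Thm.~2.11]{SSER} produces, in $k$ iterations, an input
distribution and a dual variable whose duality gap is at most
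\begin{equation}\label{eq:old}
 \frac{4\sqrt{2D_1D_2}}{k+1}+\frac{16D_1}{(k+1)^2},
 \qquad D_1:=\tfrac12\big(M\log(\gamma^{-1}\vee\e)\big)^2,\quad D_2:=\log N .
\end{equation}
The proof confines the dual variable to a ball by a perturbation argument and strong
duality, smooths the dual function, bounds the Lipschitz constants of two gradients, and
applies Nesterov's theorem on accelerated minimization of smoothed functions \cite{Nes05}.

In this article we obtain a pair of the same kind, at the same cost per iteration, with
gap at most
\begin{equation}\label{eq:new}
 \frac{4(M-1)\log\e}{k+1}.
\end{equation}
This is always smaller than \eqref{eq:old}, and it also holds when $\gamma=0$. None of the
steps listed above is needed. The idea is to evaluate the logarithm at a matrix that
dominates the \emph{next} average output state, whichever input is chosen next. The
analysis then consists of one inequality and a telescoping sum. Note that \cite{SSER}
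states \eqref{eq:old} for the iterates of Nesterov's scheme. We prove the same guarantee
for a simpler iteration and make no claim about those iterates. The argument also extends
to the other two settings of \cite{SSER}, continuous inputs and the Holevo capacity. There
we assume positive definite outputs, Lipschitz data on an interval or box, and access to
the same type of integrals as in \cite{SSER}.

The shortest earlier convergence proofs that we know for this problem concern the quantum
Blahut--Arimoto algorithm, proposed by Nagaoka \cite{Nag98} and analyzed by Li and Cai
\cite{LC19} and by Ramakrishnan, Iten, Scholz and Berta \cite{RISB21}. They rest on the
data processing inequality for the quantum relative entropy and give $\log(N)/\varepsilon$
iterations. That is better than \eqref{eq:new} if $\log N\ll M$, but it does not imply
\eqref{eq:old} for large $N$. An input constraint requires an additional bisection
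\cite{LC19} or a primal-dual method \cite{HSF23}. The proof below avoids data processing
and treats constraints without any change.

Our ingredients have precedents. The iteration is a variant of the Frank--Wolfe method
\cite{FW56,Jag13}. The weighted telescoping follows Abernethy and Wang \cite{AW17}, who
view that method as a game between an online learner and a best response. The dominating
matrix is a weighted version of the matrix Laplace predictor of Koolen, Kot\l{}owski and
Warmuth \cite{KKW11}, and Lemma~\ref{lem:step} adapts the step behind their regret bound.
Adding the currently best input symbol is also the basis of the capacity algorithms in
\cite{Sho03,HM05}. Our contribution is the observation that these ideas combine to give
\eqref{eq:new}.

\medskip
\noindent\emph{Notation.}---We write $\log$ for the binary logarithm, and $a\vee b$ and
$a\wedge b$ for the larger and the smaller of two numbers. Matrices are of size
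$M\times M$ with $M\ge2$, the identity is $\one$, and $\preceq$ is the semidefinite order.
A \emph{state} is a matrix $\sigma\succeq0$ of trace one, so that $\sigma\preceq\one$. Its
entropy is $H(\sigma):=-\tr[\sigma\log\sigma]$. The operator, trace and Frobenius norms
are $\opn{\cdot}$, $\trn{\cdot}$ and $\lVert\cdot\rVert_F$. The set of distributions on
$\{1,\dots,N\}$ is $\Delta_N$, the mean of a function $s$ under $p$ is
$\langle p,s\rangle$, and $h(p)$ is the differential entropy of a density $p$.

\medskip
\noindent\emph{Structure.}---Section~\ref{sec:discrete} proves the main theorem.
Sections~\ref{sec:continuous} and~\ref{sec:holevo} carry the argument over to continuous
inputs and to the Holevo capacity, and Section~\ref{sec:conclusion} concludes. The
appendices prove the two textbook matrix inequalities that we use and an estimate that is
needed only for the extensions.

\section{Capacity of a Classical-Quantum Channel with Discrete Input}\label{sec:discrete}

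Let $\rho_1,\dots,\rho_N$ be arbitrary states and let $\cP\subseteq\Delta_N$ be nonempty,
compact and convex. For a cost function $s$ and a budget $S$, the cases of interest are
\begin{equation}\label{eq:sets}
 \cP=\Delta_N,\qquad \cP=\{p\in\Delta_N:\langle p,s\rangle\le S\},\qquad
 \cP=\{p\in\Delta_N:\langle p,s\rangle=S\}.
\end{equation}
With the linear maps $\avg(p):=\sum_xp(x)\rho_x$ and $a(p):=\sum_xp(x)H(\rho_x)$, the
Holevo information and the quantity to be computed are
\[
 I(p):=H(\avg(p))-a(p)\qquad\text{and}\qquad C:=\max_{p\in\cP}I(p).
\]
We rely on two standard facts.

\begin{lemma}[Klein's inequality and operator monotonicity]\label{lem:facts}
Let $B\succ0$.
\begin{enumerate}
\item[(i)] Every state $\sigma$ satisfies $H(\sigma)\le-\tr[\sigma\log B]+\log\tr B$, with
equality for $\sigma=B/\tr B$.
\item[(ii)] If $0\prec A\preceq B$, then $\log A\preceq\log B$.
\end{enumerate}
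\end{lemma}
\begin{proof}
Short proofs are recalled in Appendix~\ref{app:facts}.
\end{proof}

For Hermitian $\lambda$ put $g(p,\lambda):=\tr[\avg(p)\lambda]-a(p)$. The dual objective
of \cite{SSER} is $F+G$, where
\[
 F(\lambda):=\log\tr 2^{-\lambda}
   =\max_{\sigma\text{ state}}\big\{H(\sigma)-\tr[\sigma\lambda]\big\},
 \qquad G(\lambda):=\max_{p\in\cP}g(p,\lambda).
\]
The second formula for $F$ is Lemma~\ref{lem:facts}(i) with $B=2^{-\lambda}$. As maxima of
affine functions, $F$ and $G$ are convex. Taking $\sigma=\avg(p)$ gives
$I(p)\le F(\lambda)+g(p,\lambda)$, and hence
\begin{equation}\label{eq:weak}
 I(p)\le C\le F(\lambda)+G(\lambda)
 \qquad\text{for all }p\in\cP\text{ and all Hermitian }\lambda .
\end{equation}
The following inequality is the only other tool that we need.

\begin{lemma}[One step]\label{lem:step}
Let $p,q\in\cP$, $t\in[0,1]$ and $p':=(1-t)p+tq$. If $B\succ0$ and $B\succeq\avg(p')$, then
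\[
 I(p')\ge(1-t)\,I(p)+t\,g(q,-\log B).
\]
\end{lemma}
\begin{proof}
Write $\sigma:=\avg(p)$, $\tau:=\avg(q)$ and $\omega:=\avg(p')=(1-t)\sigma+t\tau$. If
$\omega\succ0$, then
\begin{equation}\label{eq:step}
 H(\omega)=-(1-t)\tr[\sigma\log\omega]-t\tr[\tau\log\omega]
 \ \ge\ (1-t)H(\sigma)-t\tr[\tau\log B],
\end{equation}
by Lemma~\ref{lem:facts}(i) for the first term and Lemma~\ref{lem:facts}(ii) for the
second. If $\omega$ is singular, replace each $X\in\{\sigma,\tau,\omega,B\}$ by
$(1-u)X+u\one/M$ and let $u\downarrow0$ in the two outer expressions of \eqref{eq:step}.
Subtracting $a(p')=(1-t)a(p)+t\,a(q)$ gives the claim.
\end{proof}

Since $\avg(q)\preceq\one$, the matrix $B=(1-t)\avg(p)+t\one$ is admissible in the lemma
for every $q$ as soon as $t>0$. We may therefore fix $B$ first and optimize over $q$
afterwards.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1:} Frank--Wolfe scheme with a dominating matrix}\\
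\hline
\multicolumn{2}{l}{Take any $p_0\in\cP$. For $m=1,\dots,k$, with $t_m:=2/(m+1)$, do}\\
\textbf{Step 1:}& $B_m=(1-t_m)\avg(p_{m-1})+t_m\one$ and $\lambda_m=-\log B_m$\\
\textbf{Step 2:}& find $q_m\in\cP$ with $g(q_m,\lambda_m)=G(\lambda_m)$\\
\textbf{Step 3:}& $p_m=(1-t_m)p_{m-1}+t_mq_m$\\
\hline
\end{tabular}
\end{center}

\noindent With the weights $w_m:=\frac{2m}{k(k+1)}$, which sum to one, the output is
\begin{equation}\label{eq:output}
 \hat p:=p_k=\sum_{m=1}^kw_mq_m\in\cP
 \qquad\text{and}\qquad\hat\lambda:=\sum_{m=1}^kw_m\lambda_m .
\end{equation}

\begin{theorem}\label{thm:main}
For arbitrary states $\rho_1,\dots,\rho_N$, every nonempty compact convex
$\cP\subseteq\Delta_N$ and every $k\ge1$, the output of Algorithm~1 satisfies
\[
 0\le F(\hat\lambda)+G(\hat\lambda)-I(\hat p)\le\frac{4(M-1)\log\e}{k+1}.
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:weak}. We have $B_m\succ0$ and $B_m\succeq\avg(p_m)$, so
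Lemma~\ref{lem:step}, multiplied by $m(m+1)$, gives
\begin{equation}\label{eq:telescope}
 m(m+1)\,I(p_m)\ge(m-1)m\,I(p_{m-1})+2m\,G(\lambda_m).
\end{equation}
Summing over $m$ yields $I(\hat p)\ge\sum_mw_mG(\lambda_m)\ge G(\hat\lambda)$. Moreover
$F(\lambda_m)=\log\tr B_m$ and $w_mt_m\le\frac4{k(k+1)}$, so that
\begin{equation}\label{eq:Fbound}
 F(\hat\lambda)\le\sum_{m=1}^kw_m\log\big(1+(M-1)t_m\big)
 \le(M-1)\log(\e)\sum_{m=1}^kw_mt_m\le\frac{4(M-1)\log\e}{k+1}.
\end{equation}
Adding the two estimates completes the proof.
\end{proof}

This contains the guarantee of \cite[Thm.~2.11]{SSER}. That theorem uses the first or the
third set in \eqref{eq:sets}, depending on whether the cost constraint is active. Both are
covered here, and working with the second set makes the distinction unnecessary.

\begin{corollary}\label{cor:old}
Let $N\ge2$ and $\rho_x\succeq\gamma\one$ for all $x$, where $\gamma>0$. Then
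$\hat\lambda$ lies in the ball
\[
 \Lambda:=\{\lambda\text{ Hermitian}:\lVert\lambda\rVert_F\le M\log(\gamma^{-1}\vee\e)\},
\]
and $F(\hat\lambda)+G(\hat\lambda)-I(\hat p)$ is at most the first term of \eqref{eq:old}.
In particular, the gap is at most $\varepsilon$ once $k+1\ge4\sqrt{2D_1D_2}/\varepsilon$.
\end{corollary}
\begin{proof}
From $\gamma\one\preceq B_m\preceq\one$ we get $\opn{\lambda_m}\le\log\gamma^{-1}$, and so
$\lVert\hat\lambda\rVert_F\le\sqrt M\log\gamma^{-1}$. The rest follows from
Theorem~\ref{thm:main}, because $\sqrt{2D_1D_2}\ge M\log\e$.
\end{proof}

\begin{remark}[Complexity]\label{rem:complexity}
As in \cite{SSER}, we count arithmetic operations and charge $O(M^3)$ for a
diagonalization. The entropies $H(\rho_x)$ are computed once, at cost $O(NM^3)$. An
iteration needs one diagonalization, and $O(NM^2)$ operations to form $\avg(p_{m-1})$ and
the numbers $c(x):=\tr[\rho_x\lambda_m]-H(\rho_x)$. Step~2 maximizes $\langle q,c\rangle$
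over $\cP$, which takes $O(N)$ operations for each set in \eqref{eq:sets}. For the first
set, pick a maximizer of $c$. For the third, the optimum is the point with abscissa $S$ on
the upper convex hull of the points $(s(x),c(x))$, and the hull edge over a given abscissa
can be found in linear time \cite{KS86}. For the second, pick a maximizer of $c$ with
$s(x)\le S$ if there is one; otherwise the constraint is tight and the previous case
applies. Altogether, a gap of at most $\varepsilon\in(0,1]$ costs
\[
 O\big((N\vee M)M^3/\varepsilon\big)
\]
operations, with an absolute implied constant.
\end{remark}

\begin{remark}[Stopping criterion]
The iterates do not depend on $k$, $\varepsilon$ or $\gamma$, and each iteration supplies
the upper bound $F(\lambda_m)+G(\lambda_m)$ at no extra cost. One may stop as soon as the
smallest of these bounds is within $\varepsilon$ of $I(p_k)$. The proof of
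Theorem~\ref{thm:main} controls their weighted mean, so this happens no later than the
theorem predicts.
\end{remark}

\begin{example}
For $M=2$, an a priori error of $10^{-2}$ is guaranteed after $577$ iterations, whatever
the channel. For the same a priori error, \cite[Tables~I and~II]{SSER} list $1607$ and
$13\,353$ iterations for two binary-input qubit channels. The second of these has pure
outputs and is perturbed there, which Algorithm~1 does not require. This compares
guarantees only, not observed errors.
\end{example}

\section{Capacity of a Classical-Quantum Channel with Continuous Input}
\label{sec:continuous}

Lemma~\ref{lem:step} and Theorem~\ref{thm:main} use only that $\cP$ is convex and that
$\avg$ and $a$ are linear. They therefore apply to a continuous channel $x\mapsto\rho_x$
on a compact set $R$ and a convex set $\cP$ of probability measures, with integrals for
sums and suprema for maxima. The one new issue is that Step~2 may be solvable only
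approximately. We solve it with the Gibbs densities that \cite{SSER} uses for smoothing.

\begin{assumption}[Regularity]\label{ass:reg}
\leavevmode
\begin{enumerate}
\item[(i)] $R\subset\mathbb R^d$ is a compact box of volume $\upsilon>0$ and diameter
$\ell$ in the norm $\lVert\cdot\rVert_1$.
\item[(ii)] There are $\gamma>0$ and $L$ with $\rho_x\succeq\gamma\one$ and
$\trn{\rho_x-\rho_y}\le L\lVert x-y\rVert_1$ for all $x,y\in R$.
\item[(iii)] Either $\cP$ consists of all probability measures on $R$, and we put
$\beta:=0$; or it is given by $\langle p,s\rangle\le S$ or by $\langle p,s\rangle=S$,
where $s$ is $L_s$-Lipschitz and $\kappa:=(S-\min s)\wedge(\max s-S)>0$, and we put
$\beta:=L_s\ell/\kappa$.
\end{enumerate}
\end{assumption}

For $d=1$ this is the setting of \cite[Thm.~3.16]{SSER}, whose constants also need
$\kappa>0$, except that we take $R$ to be an interval rather than any compact set. Some
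restriction of this kind is necessary, since densities cannot detect an isolated point
of $R$.

Let $f_\lambda(x):=\tr[\rho_x\lambda]-H(\rho_x)$, so that
$g(p,\lambda)=\langle p,f_\lambda\rangle$. For $\nu>0$, let $p_\nu^\lambda$ be the density
in $\cP$ that maximizes $g(p,\lambda)+\nu h(p)$. It is proportional to
$2^{f_\lambda/\nu+\mu s}$ for a multiplier $\mu$, which is zero when there is no
constraint. For $\iota\in(0,1]$ define
\[
 \nu(\iota):=\frac{\iota}{2d\log(2K/\iota)},
 \qquad\text{where}\quad K:=(1+\beta)\big(1\vee2L\ell\log\gamma^{-1}\big).
\]

\begin{lemma}[Gibbs densities are almost optimal]\label{lem:gibbs}
Under Assumption~\ref{ass:reg}, if $\iota\in(0,1]$, $0<\nu\le\nu(\iota)$ and
$\opn\lambda\le\log\gamma^{-1}$, then $g(p_\nu^\lambda,\lambda)\ge G(\lambda)-\iota$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:gibbs}.
\end{proof}

\begin{theorem}\label{thm:continuous}
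Let Assumption~\ref{ass:reg} hold. Given $\varepsilon>0$, put
$\iota:=1\wedge\frac\varepsilon3$ and $\nu:=\nu(\iota)$, and run Algorithm~1 with
$q_m:=p_\nu^{\lambda_m}$ in Step~2 for $k\ge6M\log(\e)/\varepsilon$ iterations. Then
$\hat p$ is a density in $\cP$, $\hat\lambda\in\Lambda$, and
\[
 0\le F(\hat\lambda)+G(\hat\lambda)-I(\hat p)\le\varepsilon .
\]
\end{theorem}
\begin{proof}
As in Corollary~\ref{cor:old}, $\opn{\lambda_m}\le\log\gamma^{-1}$ and
$\hat\lambda\in\Lambda$. By Lemma~\ref{lem:gibbs}, inequality \eqref{eq:telescope} holds
with $G(\lambda_m)-\iota$ in place of $G(\lambda_m)$, while \eqref{eq:Fbound} is
unchanged. The gap is thus at most $\frac23\varepsilon+\iota\le\varepsilon$.
\end{proof}

In comparison, \cite[Thm.~3.16]{SSER} requires
$k\ge\varepsilon^{-1}\sqrt{16D_1\alpha\,(\log(\alpha/\varepsilon)+1/2)}$, where
$\alpha\ge2$ depends on the channel and $\varepsilon<\alpha/4$. This threshold always
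exceeds $\sqrt{40}\,M\log(\e)/\varepsilon$, and hence ours.

\subsection{Inexact output states}

Now suppose that the integrals $\avg(q_m)$ are known only up to an error $\delta$ in
operator norm. Since Lemma~\ref{lem:step} asks only for domination, it suffices to add
$\delta\one$ to the running estimate.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 2:} Scheme with tolerances $\iota,\delta\ge0$}\\
\hline
\multicolumn{2}{l}{Put $\tilde\sigma_0=0$. For $m=1,\dots,k$, with $t_m:=2/(m+1)$, do}\\
\textbf{Step 1:}& $\tilde B_m=(1-t_m)(\tilde\sigma_{m-1}+\delta\one)+t_m\one$ and
                  $\lambda_m=-\log\tilde B_m$\\
\textbf{Step 2:}& obtain a Hermitian $\tilde\tau_m$ with
                  $\opn{\tilde\tau_m-\avg(q_m)}\le\delta$\\
                & for some $q_m\in\cP$ with $g(q_m,\lambda_m)\ge G(\lambda_m)-\iota$\\
\textbf{Step 3:}& $\tilde\sigma_m=(1-t_m)\tilde\sigma_{m-1}+t_m\tilde\tau_m$\\
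\hline
\end{tabular}
\end{center}

\begin{proposition}\label{prop:inexact}
Algorithm~2 is well defined, and $\hat p=\sum_mw_mq_m$ and $\hat\lambda=\sum_mw_m\lambda_m$
satisfy
\[
 0\le F(\hat\lambda)+G(\hat\lambda)-I(\hat p)
 \le\frac{4(M-1)\log\e}{k+1}+\iota+2M\delta\log\e .
\]
If $\rho_x\succeq\gamma\one\succ0$ for all $x$ and $\delta\le\frac12$, then
$\opn{\lambda_m}\le\log\gamma^{-1}$; for this, only the first $m-1$ executions of Step~2
need to meet their specification.
\end{proposition}
\begin{proof}
Define $p_m$ and $B_m$ from $q_1,q_2,\dots$ as in Algorithm~1. Since $t_1=1$, induction
gives $\opn{\tilde\sigma_m-\avg(p_m)}\le\delta$ for $m\ge1$. Together with
$\tilde B_1=B_1=\one$, this shows that
\[
 B_m\preceq\tilde B_m\preceq B_m+2\delta\one .
\]
By the left inequality, $\tilde B_m\succ0$ and $\tilde B_m\succeq\avg(p_m)$, so
\eqref{eq:telescope} holds with $G(\lambda_m)-\iota$ in place of $G(\lambda_m)$. By the
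right inequality, $F(\lambda_m)\le((M-1)t_m+2M\delta)\log\e$. Now sum as in
Theorem~\ref{thm:main}. For the last claim, note that
$\gamma\one\preceq\tilde B_m\preceq2\cdot\one$ and $\gamma\le1/M\le\frac12$.
\end{proof}

\section{Approximation of the Holevo Capacity}\label{sec:holevo}

Let $\Phi$ be a quantum channel with input dimension $N\ge2$ and output dimension $M$.
As in \cite[Sec.~4]{SSER}, assume that all its output states are bounded below by
$\gamma\one$ for some $\gamma>0$. We use the universal encoder of \cite{SSER}. Let
$z(\theta)$ be the real unit vector with spherical coordinates
$\theta\in[0,\pi]^{N-2}\times[0,2\pi]$. For $x=(\theta,\phi)$ with
$\phi\in[0,\pi]^{N-1}$, put
\[
 v_x:=\big(z_1(\theta),\,z_2(\theta)\e^{\mathrm i\phi_1},\dots,
 z_N(\theta)\e^{\mathrm i\phi_{N-1}}\big)^{\top}
 \qquad\text{and}\qquad\rho_x:=\Phi(v_xv_x^\dagger).
\]
Every pure input state is of the form $v_xv_x^\dagger$. Pure states suffice in the
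definition of the Holevo capacity $C_\chi(\Phi)$ because $H$ is concave, and by
Carath\'eodory's theorem every measure $p$ can be replaced by a finitely supported one with
the same $\avg(p)$ and $a(p)$. Thus $C_\chi(\Phi)$ is the unconstrained capacity of
$x\mapsto\rho_x$.

Each partial derivative of $v_x$ has Euclidean norm at most one, and $\Phi$ does not
increase the trace norm of Hermitian matrices. Consequently
$\trn{\rho_x-\rho_y}\le2\lVert v_x-v_y\rVert_2\le2\lVert x-y\rVert_1$, and
Assumption~\ref{ass:reg} holds with $d=2N-2$, $\ell=(2N-1)\pi$, $L=2$ and $\beta=0$.

\begin{definition}[Integration oracle {\cite[Def.~4.3]{SSER}}]\label{def:oracle}
For a given $\nu$, an oracle receives $\lambda\in\Lambda$ and returns a matrix that, with
probability at least $1-\eta$, is within $\delta$ of $\avg(p_\nu^\lambda)$ in operator
norm. Its cost is denoted by $\mathscr C(N,M,\delta^{-1},\eta^{-1})$.
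\end{definition}

\begin{theorem}\label{thm:holevo}
Let all output states of $\Phi$ be bounded below by $\gamma\one\succ0$, let
$\varepsilon,\xi\in(0,1)$, and suppose that an oracle for $\nu=\nu(\varepsilon/3)$ is
available. Put $k:=\lceil12M\log(\e)/\varepsilon\rceil$ and
$\delta:=\varepsilon/(6M\log\e)$. With $k$ oracle calls, and at total cost
\[
 O\Big(\varepsilon^{-1}M\big(M^3+\mathscr C(N,M,\delta^{-1},k\xi^{-1})\big)\Big),
\]
Algorithm~2 finds with probability at least $1-\xi$ a point $\hat\lambda\in\Lambda$ such
that $0\le F(\hat\lambda)+G(\hat\lambda)-C_\chi(\Phi)\le\varepsilon$.
\end{theorem}
\begin{proof}
Call the oracle at $\lambda_m$ with $\eta=\xi/k$ and let $\tilde\tau_m$ be the Hermitian
part of the answer, which does not increase the error. As long as all previous answers
were accurate, Proposition~\ref{prop:inexact} gives $\opn{\lambda_m}\le\log\gamma^{-1}$.
The next call is then admissible, and by Lemma~\ref{lem:gibbs} the density
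$q_m=p_\nu^{\lambda_m}$ meets the requirement of Step~2 with $\iota=\varepsilon/3$. By the
union bound, all $k$ answers are accurate with probability at least $1-\xi$. In that event
each of the three error terms in Proposition~\ref{prop:inexact} is at most
$\varepsilon/3$, and \eqref{eq:weak} gives the claim. Apart from the call, an iteration
costs $O(M^3)$.
\end{proof}

\begin{remark}
The notion of an $\varepsilon$-close solution is the one established in the proof of
\cite[Thm.~4.4]{SSER}: the output is a dual point, and the evaluation of $G$ at this point
is not counted. That proof uses
$O\big(\varepsilon^{-2}M^2\log^2(\gamma^{-1})\,(N+\log(M\log(\gamma^{-1})/\varepsilon))\big)$
oracle calls, each with a tolerance no larger than our $\delta$. Our $\nu$ can be smaller
than theirs by a logarithmic factor, and the cost of a concrete oracle may depend on $\nu$.
The improvement that we claim therefore concerns the number of calls, not the running time
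of a particular integration method.
\end{remark}

\section{Conclusion and Open Questions}\label{sec:conclusion}

Replacing the unknown next output state by the identity makes a Frank--Wolfe step for the
Holevo information lossless in the sense of Lemma~\ref{lem:step}. The only price is the
excess trace $(M-1)t_m$ of the dominating matrix, and its weighted mean bounds the duality
gap. This proves the main guarantee of \cite{SSER} without smoothing, acceleration or a
bound on the dual optimizer, and removes the factors $\sqrt{\log N}$ and
$\log\gamma^{-1}$ from it.

For unconstrained discrete channels, the better of Algorithm~1 and the Blahut--Arimoto
algorithm needs $O((M\wedge\log N)/\varepsilon)$ iterations. It would be interesting to
know whether a method with the same cost per iteration can achieve
$O(\log(M)/\varepsilon)$ for all $N$. We have also not examined how Algorithm~1 behaves
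numerically.

\appendix

\section{Proof of Lemma~\ref{lem:facts}}\label{app:facts}

(i) Take spectral decompositions $\sigma=\sum_i\alpha_iu_iu_i^\dagger$ and
$B=\sum_jb_jv_jv_j^\dagger$. The numbers $c_{ij}:=|u_i^\dagger v_j|^2$ have all row and
column sums equal to one. Jensen's inequality with the weights $\alpha_ic_{ij}$ gives
\[
 H(\sigma)+\tr[\sigma\log B]=\sum_{i:\,\alpha_i>0}\sum_j\alpha_ic_{ij}\log\frac{b_j}{\alpha_i}
 \le\log\sum_{i,j}c_{ij}b_j=\log\tr B .
\]
The case of equality follows by substitution.

(ii) If $0\prec X\preceq Y$, then $Y^{-1/2}XY^{-1/2}\preceq\one$. Inverting gives
$Y^{1/2}X^{-1}Y^{1/2}\succeq\one$, that is, $X^{-1}\succeq Y^{-1}$. Therefore
\[
 \log B-\log A=\log(\e)\int_0^\infty\big((A+u\one)^{-1}-(B+u\one)^{-1}\big)\,\mathrm du
 \succeq0 . \tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}

We first confirm that $p_\nu^\lambda$ exists and has the stated form. The mean of $s$
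under the density $\pi_\mu:=2^{f_\lambda/\nu+\mu s}/Z_\mu$, where $Z_\mu$ normalizes, is
continuous in $\mu$ and tends to $\min s$ and $\max s$ as $\mu\to-\infty$ and
$\mu\to+\infty$. Take $\mu=0$ if $\pi_0\in\cP$. Otherwise choose $\mu$ with
$\langle\pi_\mu,s\rangle=S$, taking $\mu<0$ in the case of an inequality constraint. For
every density $p\in\cP$, the nonnegativity of the Kullback--Leibler divergence gives
\[
 g(p,\lambda)+\nu h(p)\le\nu\log Z_\mu-\nu\mu\langle p,s\rangle
 \le\nu\log Z_\mu-\nu\mu\langle\pi_\mu,s\rangle,
\]
with equality throughout exactly for $p=\pi_\mu$.

Next, Lemma~\ref{lem:facts}(i) gives $H(\rho_y)\le-\tr[\rho_y\log\rho_x]$. Hence, with
$L_f:=2L\log\gamma^{-1}$,
\[
 f_\lambda(x)-f_\lambda(y)\le\tr[(\rho_x-\rho_y)(\lambda+\log\rho_x)]
 \le L_f\lVert x-y\rVert_1\qquad\text{for all }x,y\in R .
\]

Now fix $p\in\cP$ and put $u:=\iota/(2K)$, so that $u\le\frac12$ and $\beta u\le\frac12$.
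Let $x_-$ minimize and $x_+$ maximize $s$. Let $X_\pm$ equal $x_\pm$ with probability
$\beta u$ and be drawn from $p$ otherwise; without a constraint, $X_\pm$ simply has law
$p$. Let $r_\pm$ be the law of $(1-u)X_\pm+uU$, where $U$ is independent of $X_\pm$ and
uniform on $R$. Since $R$ is convex, $r_\pm$ is a density on $R$, and
\begin{equation}\label{eq:smear}
 r_\pm\le\frac1{u^d\upsilon},\qquad
 g(r_\pm,\lambda)\ge g(p,\lambda)-(1+\beta)uL_f\ell\ge g(p,\lambda)-\frac\iota2 .
\end{equation}
If there is a constraint, then $\langle r_-,s\rangle\le S-\beta u\kappa+uL_s\ell=S$. If it
is an equality constraint, then likewise $\langle r_+,s\rangle\ge S$. So in every case some
convex combination $r$ of $r_-$ and $r_+$ belongs to $\cP$, and $r$ also satisfies
\eqref{eq:smear}. In particular $h(r)\ge\log(u^d\upsilon)$, whereas
$h(p_\nu^\lambda)\le\log\upsilon$. By the optimality of $p_\nu^\lambda$,
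\[
 g(p_\nu^\lambda,\lambda)\ge g(r,\lambda)+\nu\big(h(r)-h(p_\nu^\lambda)\big)
 \ge g(p,\lambda)-\frac\iota2-\nu d\log\frac1u\ge g(p,\lambda)-\iota .
\]
Taking the supremum over $p\in\cP$ finishes the proof. \qed

\end{document}
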